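\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbf P}
\newcommand{\pmin}{\mathsf p_{\mathsf{min}}}
\newcommand{\Fgoal}{\mathbf F\,\mathit{goal}}
\newcommand{\sg}{s_{\mathrm{good}}}
\newcommand{\sbad}{s_{\mathrm{bad}}}

\title{Tight Worst-Case Step Bounds for Enforcing $\omega$-Regular Properties in Unknown Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
A monitor watches an unknown finite Markov chain and may reset it. It enforces an $\omega$-regular property of probability $p>0$ if almost surely it resets finitely often and the last run satisfies the property. Consider the product of the chain with a deterministic Rabin automaton for the property. Let $n$ be its size, $m$ the size of its largest strongly connected component, and $q$ its least transition probability, capped at $1/2$. We give a monitor that observes states, remembers them across resets, knows none of these parameters, and makes $O(nq^{-m}/(mp))$ expected steps before its last reset. In the worst case this is optimal up to a constant factor, even among monitors that know the chain. At a logarithmic cost in steps, the expected number of resets comes within an additive $\varepsilon$ of the optimum if $q$ is known, and within $\varepsilon/q$ otherwise, for any fixed $\varepsilon>0$. For monitors that only see labels, an extra factor logarithmic in the step bound is sufficient and, in the worst case, necessary.
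\end{abstract}

\section{Introduction}

No finite execution establishes or refutes a liveness property such as $\mathbf{GF}\,\mathit{goal}$. Nevertheless, Esparza, Kiefer, K\v{r}et\'insk\'y and Weininger \cite{EKKW20,EKKW21} showed that every $\omega$-regular property $\varphi$ of positive probability can be \emph{enforced} in an unknown finite Markov chain. Their monitors observe the states of the chain and may reset it at any time. Almost surely they reset finitely often, and the run after the last reset satisfies $\varphi$.

Such a monitor has two costs: the number $R$ of resets, and the number $T$ of steps until the last reset. Let $p$ be the probability of $\varphi$. In the product of the chain with a deterministic Rabin automaton for $\varphi$, let $n$ be the number of states, $m$ the maximal size of a strongly connected component (SCC), and $q=\min\{\pmin,1/2\}$, where $\pmin$ is the least positive transition probability. Every bad run must be reset, so $\E(R)\geq R_*:=(1-p)/p$. The \emph{bold monitor} of \cite{EKKW20} approaches $R_*$ if it knows $\pmin$, with a bound on $\E(T)$ of order $n^2mq^{-m-1}/p$. Without this knowledge the bound has order $n^2mq^{-m}(q^{-2}+p^{-2})$.

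We determine the worst-case number of steps. It is governed by
\[
\Gamma:=\sum_{C\text{ an SCC}}q^{-|C|}\ \leq\ \frac nm\,q^{-m}.
\]
Our first result is the \emph{persistent monitor}, which knows nothing about the chain and achieves $\E(T)\leq 82\,\Gamma/p$ (Theorem~\ref{thm:main}). This saves a factor of order $nm^2/q$ even against the earlier bound for known $\pmin$. For all $m$ and $q$ there are chains of arbitrarily large size and arbitrarily small $p$ on which every correct monitor for a reachability property needs $\Gamma/(4p)$ expected steps, even if it knows the chain (Theorem~\ref{thm:lower}).

The monitor keeps the graph of all transitions seen so far. A bad bottom component of this graph is either a real trap or has an undiscovered exit, and the monitor searches it for a while before resetting. Two rules control the search. First, an interrupted search is later resumed from the very state at which it stopped, so no work is lost. Second, its length is set by the cost of the \emph{previous} run, which is independent of whether the current run is good.

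Our second result adds thresholds to the monitor in order to keep $R$ small (Theorems~\ref{thm:known} and~\ref{thm:general}). The table compares the bounds for fixed $\varepsilon\in(0,1)$ and a fixed integer $c\geq1$. Its last column omits constant factors.
\begin{center}\small
\begin{tabular}{l@{\quad}c@{\quad}l@{\quad}l}
\toprule
 & knows $q$ & $\E(R)$ & $\E(T)$\\
\midrule
\cite[Thms.~2, 3]{EKKW20} & yes & $\frac1{p(1-\varepsilon)}$ & $n^2mq^{-m-1}/p$\\
\cite[Sect.~4.2]{EKKW20} & no & $\frac1{p(1-\varepsilon)}+O(1/q)$ & $n^2mq^{-m}(q^{-2}+p^{-2})$\\
\midrule
Theorem~\ref{thm:main} & no & $15\,\Gamma/p$ & $\Gamma/p$\\
Theorem~\ref{thm:known} & yes & $R_*+\varepsilon$ & $\Gamma/p+\Gamma\log(2n)$\\
Theorem~\ref{thm:general} & no & $R_*+\varepsilon q^{-1/c}$ & $\Gamma\log(2n)/p^{c}$\\
\bottomrule
\end{tabular}
\end{center}
Given the step bound of the last row, its exponent $1/c$ cannot be lowered (Proposition~\ref{prop:tradeoff}).

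Our third result concerns monitors that see only the labels of states, the model of Esparza and Grande \cite{EG23}. We achieve $\E(T)=O((H/p)\log(2H/p))$, where $H\leq14\,\Gamma$ measures how long a run takes to reveal its long-run behaviour (Theorem~\ref{thm:label}). No monitor of this kind avoids the logarithm on all chains (Proposition~\ref{prop:label}). So the observation of states is essential for the first result.

\paragraph{Related work.}
Candidates for bottom components, and thresholds that grow along a run, are due to Daca, Henzinger, K\v{r}et\'insk\'y and Petrov \cite{DHKP17}. Ashok, K\v{r}et\'insk\'y and Weininger \cite{AKW19} keep a partial model and visit counters across simulations for statistical model checking. From \cite{EKKW20} we take the ideas of raising thresholds after each reset and of bounding errors conditionally on $\varphi$, as well as the gadget used in Theorem~\ref{thm:lower}. Our label monitor combines the test of \cite{EG23}, which inspects the second half of the current path, with the balancing of time scales of Luby, Sinclair and Zuckerman \cite{LSZ93}. Proposition~\ref{prop:label} adapts their lower bound for Las Vegas algorithms. Section~\ref{sec:label} ends with a comparison to \cite{EG23}.

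\paragraph{Appendix.}
Three technical lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}

\paragraph{Directed graphs.}
We identify an SCC with its set of vertices, and count a vertex on no cycle as an SCC. A \emph{bottom} SCC (BSCC) is one that no edge leaves. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\paragraph{Product Markov chain.}
Fix a finite labelled Markov chain and a deterministic Rabin automaton for $\varphi$. From now on, \emph{the chain} is the reachable part $(S,\Pm,\mu)$ of their product \cite{BK08}, with transition matrix $\Pm$ and initial distribution $\mu$. Its edges are the transitions of positive probability. The parameters $n,m,q,\Gamma$ refer to this chain, and we always assume $p>0$. The inequality $\Gamma\leq(n/m)q^{-m}$ holds because $q^{-k}/k$ is nondecreasing in $k$. Note also that $\Gamma\geq2$. We write $\log$ for $\log_2$.

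We regard Rabin pairs $(E,F)$ as pairs of subsets of $S$. A set $K\subseteq S$ is \emph{good} if $K\cap E=\emptyset$ and $K\cap F\neq\emptyset$ for some pair. A run is good if it satisfies $\varphi$. Other sets and runs are \emph{bad}. Almost surely (a.s.) a run enters a BSCC and traverses all its edges infinitely often \cite{BK08}. It is then good exactly if this BSCC is good. We ignore the remaining runs.

\paragraph{Monitors.}
Let $\rho_1,\rho_2,\ldots$ be independent runs of the chain. A monitor reads $\rho_1$, one state per \emph{step}. After any step it may \emph{reset}, which means that it goes on to the beginning of the next run. Its decisions depend on the \emph{history}, that is, on what it has read so far. Our monitors are deterministic, while our lower bounds allow randomization. Let $R$ be the number of resets and $T$ the total number of steps in runs that are reset. The monitor is \emph{correct} on the chain if a.s.\ $R<\infty$ and $\rho_{R+1}$ is good.

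\section{The persistent monitor}\label{sec:persistent}

\paragraph{Candidates.}
Let $G$ be the graph of the states and edges seen so far, in all runs together. A \emph{candidate} is a BSCC of $G$ that contains an edge. It is \emph{genuine} if it is a BSCC of the chain, and \emph{spurious} otherwise. We use the following facts.
\begin{itemize}
\item The candidates at any one time are disjoint. Since SCCs can only merge as $G$ grows, the sets that are ever candidates form a laminar family.
\item A candidate remains one until an edge leaving it is traversed. It is never a candidate again.
\item If traversing $(s,s')$ creates a candidate, then that candidate contains $s$, and hence the current state $s'$.
\item A spurious candidate lies within an SCC of the chain and contains no BSCC of the chain.
\end{itemize}

\paragraph{Tours.}
A finite path in a BSCC $B$ of the chain is a \emph{tour} of $B$ if it has at least one edge and its edges form a strongly connected graph with vertex set $B$. A tour enters and exits every state of $B$. After a tour, $B$ is a candidate.

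\begin{lemma}\label{lem:times}
\begin{itemize}
\item[(a)] In any finite Markov chain, let $K$ be a set of states such that every nonempty subset of $K$ is left by an edge of probability at least $q$. From any state of $K$, the expected number of transitions until $K$ is left is at most $2q^{-|K|}$.
\item[(b)] A laminar family $\mathcal K$ of nonempty subsets of a $k$-element set satisfies $\sum_{K\in\mathcal K}q^{-|K|}\leq4q^{-k}$. If all subsets are proper, the sum is at most $6q^{1-k}$.
\item[(c)] From any state of a BSCC $B$, the expected number of transitions until the path is a tour is at most $13q^{1-|B|}$.
\item[(d)] From any state, the expected number of transitions needed to reach a BSCC and then tour it is at most $6.5\,\Gamma$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:times}. In our chain, part (a) applies to every set that contains no BSCC.

\paragraph{Bookmarks and saturation.}
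Each candidate has a \emph{bookmark}, initially the current state at the moment the candidate is created. The monitor takes as a parameter integer \emph{thresholds} $\theta_j(i)\geq0$, nondecreasing in $i,j\geq1$. The \emph{index} of a state is $i$ if it was the $i$-th state added to $G$. A candidate is \emph{$j$-saturated} if each of its states has been exited at least $\theta_j(i)$ times, where $i$ is the index of the state. Exits are counted over all runs and include self-loops. For the optimal step bound we take $\theta\equiv0$, and then every candidate is saturated.

\paragraph{The persistent monitor.}
Algorithm~\ref{alg:persistent} shows the monitor. Every step implicitly updates $G$ and the exit counters, and gives any new candidate its bookmark.

\begin{algorithm}[ht]
\caption{\textsc{PersistentMonitor}$_\theta$}\label{alg:persistent}
\begin{algorithmic}[1]
\State $f\gets1$
\For{$j=1,2,\ldots$}
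 \State $\ell\gets f$ \Comment{Free steps of the previous run}
 \State $s\gets$ first state of $\rho_j$; $f\gets1$ \Comment{Free step}
 \Loop
  \If{$s$ is the bookmark of a bad candidate $K$}
   \State $t\gets0$
   \Repeat
    \State $s\gets$ next state of $\rho_j$; $t\gets t+1$ \Comment{Probe step}
   \Until{$s\notin K$, or $t\geq\ell$ and $K$ is $j$-saturated}
   \If{$s\in K$}
    \State move the bookmark of $K$ to $s$; \textbf{exit loop} \Comment{Reset}
   \EndIf
  \Else
   \State $s\gets$ next state of $\rho_j$; $f\gets f+1$ \Comment{Free step}
  \EndIf
 \EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

An execution of the repeat loop is a \emph{probe} of $K$. Steps outside probes are \emph{free}. Let $f_j\geq1$ be the number of free steps of run $j$, and $\ell_j$ the value of $\ell$ in that run. Thus $\ell_1=1$ and $\ell_{j+1}=f_j$.

\begin{example}
Suppose the initial state branches into a long explored path that ends in a bad sink, and into a state $u$ at which only a bad self-loop has been seen. Runs into the first branch are expensive and reveal nothing. But whenever such a run is followed by a run to $u$, the monitor is prepared to spend as many steps looking for an exit from $u$ as it has just spent on the long path.
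\end{example}

\begin{lemma}\label{lem:end}
Suppose the monitor has just read a segment of the current run that is a tour of a BSCC $B$. If $B$ is good, the run is never reset. If $B$ is bad, the run makes no further free step and is a.s.\ reset.
\end{lemma}
\begin{proof}
Once $B$ is a candidate, no other candidate meets it. So a run in $B$ can neither probe another candidate nor be reset in one. This settles the good case.

Let $B$ be bad. If $B$ was a candidate when the tour began, then the tour has visited its bookmark. Otherwise $B$ became a candidate during the tour, with the then current state as its bookmark. In both cases a probe of $B$ starts no later than at the end of the tour. It cannot leave $B$, and a.s.\ it saturates $B$ and ends with a reset.\qed
\end{proof}

Each probe of $K$ starts where the previous probe of $K$ ended. So the probes of $K$ concatenate to a single path, the \emph{probe path} of $K$, which initially consists of the bookmark alone. It behaves like an uninterrupted trajectory of the chain.

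\begin{lemma}\label{lem:splice}
Condition on a finite history after which $K$ is a bad candidate whose probe path ends in $s$. Let $\tau$ be a stopping time for the chain started at $s$, counted in transitions. The expected number of further probe steps of $K$, until the continuation of the probe path from $s$ is stopped by $\tau$, is at most $\E_s(\tau)$.
\end{lemma}
\begin{proof}
Whenever the probe path is extended, the new state is drawn from the row of $\Pm$ for its last state, whatever the history. By induction, the continuation has a given finite path $\pi$ as a prefix with probability at most $\pr_s[\pi]$, the product of the transition probabilities along $\pi$. Each step to be counted extends a different prefix on which $\tau$ has not yet stopped. The sum of $\pr_s[\pi]$ over all such $\pi$ is $\sum_{t\geq0}\pr_s[\tau>t]=\E_s(\tau)$.\qed
\end{proof}

Let $W$ be the total number of probe steps in spurious candidates.

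\begin{lemma}\label{lem:spurious}
$\E(W)\leq8\,\Gamma$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:splice} at the moment a set $K$ becomes a bad spurious candidate, with $\tau$ the exit time of $K$. By Lemma~\ref{lem:times}(a), $K$ then receives at most $2q^{-|K|}$ probe steps in expectation. So $\E(W)\leq2\,\E(\sum_Kq^{-|K|})$, where $K$ ranges over the sets that are ever candidates. By Lemma~\ref{lem:times}(b), the sets within an SCC $C$ contribute at most $4q^{-|C|}$ to the sum.\qed
\end{proof}

The next lemma charges the free steps to $W$. Here the choice $\ell_{j+1}=f_j$ matters.

\begin{lemma}\label{lem:free}
$\E(R)\leq15\,\Gamma/p$ and $\E\big(\sum_{j\leq R}f_j\big)\leq37\,\Gamma/p$.
\end{lemma}
\begin{proof}
Let $\lambda=\lceil6.5\,\Gamma\rceil\leq7\,\Gamma$ and $A=\E\big(\sum_{j\leq R}\min\{f_j,\lambda\}\big)$. Put $Y_j=\min\{\ell_j,\lambda\}$ if run $j$ is started, and $Y_j=0$ otherwise. Then $A\leq\sum_j\E(Y_j)$. The variable $Y_j$ depends only on $\rho_1,\ldots,\rho_{j-1}$, so it is independent of $\rho_j$.

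A good run enters no bad BSCC. Hence, if run $j$ is good and is reset, it ends with a probe of a spurious candidate that has at least $\ell_j$ steps. Moreover, at most one started run is not reset. Therefore
\[
pA\ \leq\ \E\Big(\sum_jY_j\cdot\mathbf 1[\rho_j\text{ is good}]\Big)\ \leq\ \E(W)+\lambda\ \leq\ 15\,\Gamma .
\]
Since $f_j\geq1$, we get $\E(R)\leq A\leq15\,\Gamma/p$.

Let $N$ be the number of runs that make at least $\lambda$ free steps. All but one of them are reset, so $\E(N)\leq1+A/\lambda$. Consider the moment just after the $\lambda$-th free step of run $j$. By Lemma~\ref{lem:times}(d), the rest of $\rho_j$ reaches and tours a BSCC within at most $\lambda$ transitions in expectation. By Lemma~\ref{lem:end}, a run that is reset makes no free step after this tour. Summing over $j$,
\[
\E\Big(\sum_{j\leq R}\max\{f_j-\lambda,0\}\Big)\leq\lambda\,\E(N)\leq\lambda+A .
\]
Thus $\E(\sum_{j\leq R}f_j)\leq2A+\lambda\leq37\,\Gamma/p$.\qed
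\end{proof}

\begin{theorem}\label{thm:main}
For all thresholds $\theta$, \textsc{PersistentMonitor}$_\theta$ is correct on every finite chain with $p>0$, and
\begin{equation}\label{eq:T}
\E(T)\ \leq\ \frac{82\,\Gamma}{p}+13\,q\,\Gamma\cdot\E\big(\theta_{R+1}(n)\big).
\end{equation}
In particular, for $\theta\equiv0$ the monitor uses no knowledge of the chain and satisfies
\[
\E(T)\ \leq\ \frac{82\,\Gamma}{p}\ \leq\ \frac{82}{p}\cdot\frac nm\cdot q^{-m}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:free}, $R<\infty$ a.s. A bad run tours a bad BSCC, so it is a.s.\ reset by Lemma~\ref{lem:end}. This proves correctness.

Call a step of run $j$ an \emph{overtime} step if it probes a genuine candidate that is not $j$-saturated before the step. Let $V$ be the number of overtime steps. A run contains at most one probe of a genuine candidate, and all steps of that probe after the first $\ell_j$ are overtime steps. Since $\sum_{j\leq R}\ell_j\leq\sum_{j\leq R}f_j$, we have
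\[
T\leq2\sum_{j\leq R}f_j+W+V .
\]
By Lemmas~\ref{lem:spurious} and~\ref{lem:free}, the first two terms have total expectation at most $82\,\Gamma/p$.

To bound $V$, fix a bad BSCC $B$. Cut its probe path into consecutive pieces, ending each piece as soon as it is a tour. Suppose piece $k$ contains an overtime step. Before this step every state of $B$ has been exited at least $k-1$ times, so $k\leq\theta_{R+1}(n)$. The history determines whether the next step is the first overtime step of piece $k$. From that moment, the piece ends at the latest when the continuation of the probe path is itself a tour. By Lemmas~\ref{lem:splice} and~\ref{lem:times}(c), the expected number of overtime steps in piece $k$ is at most
\[
13q^{1-|B|}\cdot\pr[\theta_{R+1}(n)\geq k].
\]
Summing over $k\geq1$ and over $B$ gives $\E(V)\leq13\,q\,\Gamma\,\E(\theta_{R+1}(n))$.\qed
\end{proof}

\paragraph{Performance.}
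We now show that knowing the chain saves at most a constant factor in the worst case. All our lower bounds use $\varphi=\Fgoal$ and the following component. The \emph{lock} with probabilities $x_1,\ldots,x_k$ has states $u_1,\ldots,u_k$ and two absorbing states $\sg=u_{k+1}$ and $\sbad$. State $u_i$ moves to $u_{i+1}$ with probability $x_i$, and to $\sbad$ otherwise. The lock is \emph{fair} if all $x_i$ equal $1/2$. Only $\sg$ is labelled $\mathit{goal}$, so the product with the two-state automaton for $\varphi$ does not change the chains below.

\begin{theorem}\label{thm:lower}
Let $0<q\leq1/2$ and $m,N\geq1$. Let $p\leq1/2$ be a product of $k\leq Nm-2$ numbers from $[q,1-q]$. There is a chain with $n=Nm+k+2$ states and parameters $m,q,p$ on which every correct monitor for $\Fgoal$, even one designed for this chain, has
\[
\E(T)\ \geq\ \frac1{4p}\cdot\frac nm\cdot q^{-m}\ \geq\ \frac{\Gamma}{4p}.
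\]
\end{theorem}
\begin{proof}
A \emph{gadget} has $m$ states in a row. Each of them moves one place forward with probability $q$, and to the first state of the gadget otherwise. Connect $N$ gadgets in series, and append the lock with the $k$ given probabilities. The initial state $s_0$ is the first state of the first gadget.

Let $d(s)$ be the expected number of transitions from $s$ to $u_1$. Crossing a gadget means waiting for $m$ consecutive forward moves. The expected wait is largest from the first state, where it is $\sum_{i=1}^mq^{-i}$. So $d$ is maximal at $s_0$, and $d(s_0)\geq Nq^{-m}$. Until $u_1$ is reached, a transition lowers $d$ by $1$ in expectation and a reset does not lower it. By optional stopping, any monitor needs at least $d(s_0)$ expected steps to get from the start of a run to the next arrival at $u_1$, however it resets in between.

An arrival at $u_1$ \emph{fails} if its run is bad. This has probability $1-p$, independently of everything before the arrival. After a failure, a correct monitor a.s.\ resets and later arrives again. If the first $i$ arrivals fail, all steps up to the $i$-th arrival count towards $T$. Hence
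\[
\E(T)\geq\sum_{i\geq1}(1-p)^iNq^{-m}=\frac{1-p}{p}\,Nq^{-m}.
\]
Finally, $1-p\geq1/2$ and $N\geq n/(2m)$.\qed
\end{proof}

\section{The persistent monitor with thresholds}

With $\theta\equiv0$ the monitor may reset many good runs. We first bound the probability of such a reset for arbitrary thresholds. We then choose thresholds for known and for unknown $q$.

\paragraph{Conditioning on a good run.}
Let $v(s)$ be the probability of reaching a good BSCC from $s$, and let $S_+=\{s\mid v(s)>0\}$. By the Markov property, a run conditioned on being good is a Markov chain on $S_+$ with transition probabilities
\[
\Pm^*(s,s')=\Pm(s,s')\,v(s')/v(s).
\]
This is Doob's transform. Its probabilities can be much smaller than $q$, but enough edges keep probability at least $q$. In each good BSCC $B$ fix an \emph{anchor}: a state of $B\cap F$, for a Rabin pair $(E,F)$ with $B\cap E=\emptyset$.

\begin{lemma}\label{lem:guide}
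There is a map $g\colon S_+\to S_+$ such that, for every $s\in S_+$, we have $\Pm^*(s,g(s))\geq\Pm(s,g(s))\geq q$, and the sequence $s,g(s),g(g(s)),\ldots$ contains an anchor.
\end{lemma}
The proof is in Appendix~\ref{app:guide}.

\begin{lemma}\label{lem:resets}
Let $\delta_j=\min\{1,\sum_{i=1}^ne^{-q\theta_j(i)}\}$. For \textsc{PersistentMonitor}$_\theta$ and all $j\geq1$,
\begin{equation}\label{eq:rec}
\pr[R\geq j]\leq(1-p)\,\pr[R\geq j-1]+p\,\delta_j .
\end{equation}
Consequently $\E(R)\leq R_*+\sum_{j\geq1}\delta_j$.
\end{lemma}
\begin{proof}
Let $K$ be a bad candidate that meets $S_+$. We claim that $(s,g(s))$ is missing from $G$ for some $s\in K\cap S_+$. Otherwise $K$ contains the anchor of a good BSCC $B$. Since $K$ is strongly connected, $K\subseteq B$, and so $K$ is good, a contradiction.

Let $D_i$ be the event that the state $s$ of index $i$ lies in $S_+$, is exited at least $\theta_j(i)$ times during the first $j$ runs, and moves to $g(s)$ in none of its first $\theta_j(i)$ exits. If $\rho_j$ is good and is reset, this happens in a $j$-saturated bad candidate that meets $S_+$. By the claim, some $D_i$ occurs.

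Condition on $\rho_j$ being good. The earlier runs still follow $\Pm$, and $\rho_j$ follows $\Pm^*$. By Lemma~\ref{lem:guide}, every exit from a state $s\in S_+$ in these runs leads to $g(s)$ with probability at least $q$, given the history. The index of a state is fixed before its first exit. So $D_i$ has conditional probability at most $(1-q)^{\theta_j(i)}$, and
\[
\pr[R\geq j\text{ and }\rho_j\text{ is good}]\leq p\,\delta_j .
\]
The probability that run $j$ is started and is bad equals $(1-p)\pr[R\geq j-1]$. This proves~\eqref{eq:rec}. Summing over $j$ gives $\E(R)\leq(1-p)(1+\E(R))+p\sum_j\delta_j$. We may rearrange, because $\E(R)<\infty$ by Lemma~\ref{lem:free}.\qed
\end{proof}

\subsection{Chains with known minimal probability}

If the monitor knows a lower bound $1/\alpha$ on $q$, its expected number of excess resets can be made arbitrarily small, uniformly in $p$.

\begin{theorem}\label{thm:known}
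Let $0<\varepsilon\leq1$ and $\theta_j(i)=\lceil\alpha\ln(3i^2j^2/\varepsilon)\rceil$. On every finite chain with $p>0$ and $q\geq1/\alpha$, \textsc{PersistentMonitor}$_\theta$ is correct and satisfies
\begin{itemize}
\item[(a)] $\E(R)\leq R_*+\varepsilon$;
\item[(b)] $\E(T)=O\big(\Gamma/p+\alpha q\,\Gamma\log\frac{2n}{\varepsilon p}\big)$.
\end{itemize}
For $\alpha=1/q$ the bound in (b) is $O(\Gamma/p+\Gamma\log(2n/\varepsilon))$.
\end{theorem}
\begin{proof}
We have $\sum_j\delta_j\leq\frac\varepsilon3\sum_{i,j}i^{-2}j^{-2}=\frac\varepsilon3(\pi^2/6)^2<\varepsilon$, so Lemma~\ref{lem:resets} gives (a). Hence $\E(R+1)\leq2/p$, and Jensen's inequality yields
\[
\E(\theta_{R+1}(n))\leq1+\alpha\ln\frac{12n^2}{\varepsilon p^2}.
\]
Now apply Theorem~\ref{thm:main}. For the last claim use $\ln(1/p)\leq1/p$.\qed
\end{proof}

\subsection{General chains}

Without a bound on $q$, we let the thresholds grow polynomially in $j$.

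\begin{theorem}\label{thm:general}
Let $c\geq1$ be an integer, $0<\varepsilon\leq1$, and $\theta_j(i)=\lceil(3j/\varepsilon)^c\ln(2i^2)\rceil$. On every finite chain with $p>0$, \textsc{PersistentMonitor}$_\theta$ is correct and satisfies
\begin{itemize}
\item[(a)] $\E(R)\leq R_*+\varepsilon q^{-1/c}$;
\item[(b)] $\E(T)=O\big(\Gamma/p+\Gamma\log(2n)\,(1+q(\varepsilon p)^{-c})\big)$, with a constant that depends only on $c$.
\end{itemize}
For fixed $c$ and $\varepsilon$ the bound in (b) is $O(\Gamma\log(2n)/p^c)$.
\end{theorem}
\begin{proof}
Put $j_0=\varepsilon q^{-1/c}/3$, so that $q\,\theta_j(i)\geq(j/j_0)^c\ln(2i^2)$. For $j\geq j_0$,
\[
\delta_j\leq\sum_{i\geq1}(2i^2)^{-j/j_0}\leq2\cdot2^{-j/j_0}.
\]
The final bound also holds for $j<j_0$, since $\delta_j\leq1$. Thus $\sum_j\delta_j\leq2j_0/\ln2\leq3j_0$, which gives (a).

Iterating~\eqref{eq:rec} from $j=k+1$ to $j=2k$ gives $\pr[R\geq2k]\leq(1-p)^k+2\cdot2^{-k/j_0}$. These geometric tails imply $\E((R+1)^c)=O(p^{-c}+j_0^c)$. Hence
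\[
\E(\theta_{R+1}(n))=O\big(\log(2n)\,((\varepsilon p)^{-c}+1/q)\big),
\]
and Theorem~\ref{thm:main} gives (b).\qed
\end{proof}

\paragraph{Performance.}
A larger $c$ saves resets and costs steps. The next proposition shows that the exponents of this trade-off are the right ones. Its hypothesis holds for the monitor of Theorem~\ref{thm:general} with $d=2$.

\begin{proposition}\label{prop:tradeoff}
Let $C,c,d\geq1$. Suppose a monitor for $\Fgoal$ is correct, with $\E(T)\leq Cn^d/p^c$, on all chains with $q=1/2$, $m=1$ and $p>0$. Then there is a sequence of chains with $p=1$, $m=1$ and $q\to0$ on which the same monitor has
\[
\E(R)=\Omega\big(q^{-1/c}/\log^{d/c}(1/q)\big).
\]
\end{proposition}
\begin{proof}
Take the fair lock of length $k\geq2$, and let $L=\lceil C(k+2)^d2^{ck}\rceil$. The first $2^{k-2}$ runs are all bad with probability at least $3/4$. Also $\pr[T\leq4L]\geq3/4$ by Markov's inequality. So with probability at least $1/2$ the monitor resets $2^{k-2}$ times within its first $4L$ steps.

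Now let $\sbad$ move to $\sg$ with probability $q=1/(8L)$. The new chain has $p=1$. Every history of at most $4L$ steps keeps at least a fraction $(1-q)^{4L}\geq1/2$ of its probability. So on the new chain $\E(R)\geq2^{k-4}$. Finally, $k=\Theta(\log(1/q))$ and $2^{ck}=\Theta(1/(qk^d))$.\qed
\end{proof}

\section{The label monitor}\label{sec:label}

We now assume that the monitor sees only the labels of the states. It can still run the automaton, so it can tell whether the states of a segment of the run form a good set.

\paragraph{The horizon.}
The \emph{verdict} of a set is whether it is good or bad. A subset $U$ of a BSCC $B$ \emph{decides} $B$ if all sets between $U$ and $B$ have the same verdict. The \emph{horizon} $H$ is the least positive integer such that, for every state $s$:
\begin{itemize}
\item[(H1)] a run from $s$ is in a BSCC after $H$ transitions with probability at least $1/2$;
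\item[(H2)] if $s\in S_+$, the same holds under $\Pm^*$;
\item[(H3)] if $s$ lies in a BSCC $B$, the $H$ states after $s$ decide $B$ with probability at least $1/2$.
\end{itemize}
We have $H\leq\lceil13\,\Gamma\rceil\leq14\,\Gamma$ by Markov's inequality. For (H1) and (H3) use Lemma~\ref{lem:times}(d). For (H2) apply Lemma~\ref{lem:times}(a) to $\Pm^*$ and each non-bottom SCC in $S_+$; its hypothesis holds by Lemma~\ref{lem:guide}.

\paragraph{Trials.}
Number the positions of a run from $1$. \emph{Window} $b$ is the set of states at positions $2^b+1,\ldots,2^{b+1}$. A \emph{trial of level $a\geq0$} reads a new run and resets at the end of the first bad window $b\geq a$. Its \emph{cost} is its number of steps if it is reset, and $0$ otherwise. Let $z_*=2^{a_*}$ be the power of two in $[4H,8H)$.

\begin{lemma}\label{lem:trial}
\begin{itemize}
\item[(a)] A trial of level $a_*$ is never reset with probability at least $p/2$.
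\item[(b)] Let $z\geq\max\{z_*,2^a\}$ be a power of two. Given the first $z$ states of its run, the cost $X$ of a trial of level $a$ satisfies $\E(X^2)\leq(9z)^2$.
\item[(c)] A trial whose run is bad is a.s.\ reset.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:trial}.

\paragraph{The label monitor.}
Unlike in \cite{LSZ93}, the length of a trial is not bounded in advance. So Algorithm~\ref{alg:label} balances the steps actually spent on each level.

\begin{algorithm}[ht]
\caption{\textsc{LabelMonitor}}\label{alg:label}
\begin{algorithmic}[1]
\State $w_a\gets0$ for all $a\geq0$ \Comment{Only nonzero counters are stored}
\Loop
 \State choose the least $a$ that minimizes $w_a+2^a$
 \State perform a trial of level $a$, and add its number of steps to $w_a$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:label}
\textsc{LabelMonitor} is correct on every finite chain with $p>0$, and
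\[
\E(T)=O\Big(\frac Hp\log\frac{2H}p\Big)=O\Big(\frac\Gamma p\log\frac\Gamma p\Big).
\]
\end{theorem}
\begin{proof}
The \emph{key} of a trial is the value $w_a+2^a$ at its start. Let $z\geq z_*$ be a power of two. We claim that, given any history ending between two trials, the later trials with key at most $z$ have expected total cost at most
\begin{equation}\label{eq:phase}
11z(1+\log z).
\end{equation}
Indeed, such a trial has level $a\leq\log z$ and starts with $w_a<z$. On each level, those with fewer than $z$ steps therefore cost at most $2z$ in total. At most one of them reaches $z$ steps, and its expected cost is then at most $9z$ by Lemma~\ref{lem:trial}(b).

Next we bound the keys. We may give each level its own sequence of independent runs, as this does not change the distribution of the execution. Let $Z$ be $z_*$ plus the costs of the trials in the sequence for level $a_*$, up to the first one that is never reset. Every trial that is started has key at most $w_{a_*}+z_*\leq Z$. By Minkowski's inequality, independence, and Lemma~\ref{lem:trial}(a,b),
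\[
\E(Z^2)^{1/2}\leq z_*+9z_*\sum_{i\geq0}(1-p/2)^{i/2}\leq37z_*/p .
\]

Let $z_0$ be the least power of two with $z_0\geq z_*/p$, and let $z_k=2^kz_0$. For $k\geq1$, a trial with key in $(z_{k-1},z_k]$ occurs with probability at most $\pr[Z>z_{k-1}]\leq37^2\,4^{1-k}$. Apply~\eqref{eq:phase} with $z=z_0$ at the beginning, and with $z=z_k$ just before the first such trial. This gives
\[
\E(T)\leq11z_0(1+\log z_0)+\sum_{k\geq1}37^2\,4^{1-k}\cdot11z_k(1+\log z_k)=O(z_0\log z_0).
\]
The bound follows from $z_0<16H/p$. Since $R\leq T$, it also gives $R<\infty$ a.s. The last run is a.s.\ good by Lemma~\ref{lem:trial}(c).\qed
\end{proof}

\paragraph{Performance.}
For $a\geq0$ and $b\geq1$, let $\mathcal M_{a,b}$ be a deterministic path of $2^a$ states followed by the fair lock of length $b$. It has $n=2^a+b+2$, $m=1$, $q=1/2$, $p=2^{-b}$, $\Gamma=2n$ and $2^a\leq H\leq n$.

\begin{proposition}\label{prop:label}
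Suppose a monitor for $\Fgoal$ sees only labels and is correct on all $\mathcal M_{a,b}$. Then there is a sequence of these chains, with $H=\Theta(\Gamma)$ and $\Gamma/p\to\infty$, on which $\E(T)=\Omega((\Gamma/p)\log(\Gamma/p))$.
\end{proposition}
\begin{proof}
Let $k\geq32$ be even and $L=k2^k/16$. Consider the \emph{blank execution}, in which the monitor is never shown $\mathit{goal}$. Let $N_a$ be the number of its runs that make at least $2^a$ steps within the first $L$ steps of the execution. A run with $t$ such steps contributes at most $2t$ to $\sum_a2^aN_a$, so this sum is at most $2L$. Hence $2^a\,\E(N_a)\leq4L/k$ for some $a$ with $k/2\leq a<k$. Put $b=k-a$.

On $\mathcal M_{a,b}$, with the same random choices, the monitor follows the blank execution until it first sees $\mathit{goal}$. This happens within $L$ steps only if one of those $N_a$ runs is good. The blank execution is independent of the runs, so the probability is at most $2^{-b}\,\E(N_a)\leq1/4$. The last run shows $\mathit{goal}$ within $n\leq2^{a+1}\leq2^k$ steps. Therefore $T\geq L-2^k\geq k2^k/32$ with probability at least $3/4$. Finally, $2^k\leq\Gamma/p\leq2^{k+2}$ and $\Gamma/4\leq H\leq\Gamma$.\qed
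\end{proof}

For comparison, consider the strategy of \cite{EG23} that reads blocks of $2j^c$ steps after the $j$-th reset, for a fixed $c\geq1$. On $\mathcal M_{a,1}$ it resets every run with $2j^c<2^a$. So it takes $\Omega(H^{1+1/c})$ steps, where Theorem~\ref{thm:label} gives $O(H\log H)$. On $\mathcal M_{0,b}$ the first $1/(2p)$ runs are all bad with probability at least $1/2$. So it takes $\Omega(p^{-1-c})$ expected steps, where Theorem~\ref{thm:label} gives $O(p^{-1}\log^2(1/p))$. On the other hand, that strategy needs a fixed number of counters, while ours needs one per level.

\section{Conclusions}

The worst-case expected number of steps needed to enforce an $\omega$-regular property in a finite Markov chain has order $\Gamma/p$. This holds both for monitors that know the chain and for monitors that only observe and remember its states. For monitors that only see labels, the order is $(\Gamma/p)\log(\Gamma/p)$.

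Two questions remain open. The variants with few resets lose logarithmic terms in the step bound, and we have not shown that these terms are necessary. Also, the persistent monitor stores the whole graph it has explored, and we do not know how much memory the optimal step bound requires.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:times}}\label{app:times}

(a) Let $k=|K|$. No nonempty subset of $K$ is closed, so the expected exit times are finite. Order the states so that these times are $h_1\geq\cdots\geq h_k$. Put $h_{k+1}=0$ and $d_i=h_1-h_i$. For $i\leq k$, some state $a\leq i$ has an edge of probability at least $q$ that leaves the first $i$ states. The exit time from its target is at most $h_{i+1}$. Hence
\[
h_1-d_i=h_i\leq h_a\leq1+(1-q)h_1+qh_{i+1}=1+h_1-qd_{i+1}.
\]
So $d_{i+1}\leq(1+d_i)/q$. As $d_1=0$, we obtain $h_1=d_{k+1}\leq\sum_{i=1}^kq^{-i}\leq2q^{-k}$.

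\medskip\noindent
(b) Distinct members of size $k-t$ are disjoint, so there are at most $k/(k-t)\leq t+1$ of them. The sum is thus at most $q^{-k}\sum_{t\geq0}(t+1)2^{-t}=4q^{-k}$. If all members are proper subsets, it is at most $q^{1-k}\sum_{t\geq1}(t+1)2^{1-t}=6q^{1-k}$.

\medskip\noindent
(c) Let $k=|B|$, and consider the candidates of the graph formed by this path alone. Every vertex of that graph reaches the current state, so the SCC of the current state is bottom. It is a candidate unless the current state is being visited for the first time, which accounts for at most $k$ transitions. Until the path is a tour, every other transition starts in a candidate $K\subsetneq B$. Once created, such a candidate lasts at most $2q^{-|K|}$ transitions in expectation, by (a). These candidates form a laminar family. By (b), the expected total is at most $k+12q^{1-k}$, and $k\leq2^{k-1}\leq q^{1-k}$.

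\medskip\noindent
(d) A run enters each non-bottom SCC $C$ at most once, and by (a) spends at most $2q^{-|C|}$ expected transitions there. By (c), touring the BSCC $B$ that it reaches takes at most $13q\cdot q^{-|B|}\leq6.5\,q^{-|B|}$ expected transitions. The total is at most $6.5\,\Gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:guide}}\label{app:guide}

Call an edge $(s,s')$ \emph{rising} if $v(s')\geq v(s)$. Fix $s\in S_+$. Let $U$ be the set of states reachable from $s$ along rising edges, and let $U'$ consist of the states of $U$ at which $v$ is maximal.

Let $u\in U'$. No successor of $u$ has a larger value of $v$, since it would belong to $U$. As $v(u)$ is the weighted average of the values of its successors, they all have value $v(u)$ and lie in $U'$. So $U'$ is closed and contains a BSCC. This BSCC is good, because $v>0$ on it. All edges within a good BSCC are rising, since $v=1$ there. Thus a path of rising edges leads from $s$ to an anchor.

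If $s$ is not an anchor, let $g(s)$ be the second state of a shortest such path. If $s$ is an anchor, let $g(s)$ be any successor. Then iterating $g$ leads to an anchor. Each edge $(s,g(s))$ is rising, so $\Pm^*(s,g(s))\geq\Pm(s,g(s))\geq q$.\qed

\subsection{Proof of Lemma~\ref{lem:trial}}\label{app:trial}

Call window $b$ \emph{faithful} if the state at position $2^b$ lies in a BSCC and the window has the verdict of that BSCC. All faithful windows of a run have the same verdict, namely that of the run.

We apply (H1)--(H3) to consecutive blocks of $H$ transitions. From any state, the probability of not being in a BSCC after $rH$ transitions is at most $2^{-r}$, under both $\Pm$ and $\Pm^*$. From any state of a BSCC, the next $rH$ states fail to decide it with probability at most $2^{-r}$. In a good BSCC this also holds under $\Pm^*$, which agrees with $\Pm$ there.

\medskip\noindent
(a) Condition on the run being good, and let $b=a_*+i$ with $i\geq0$. Position $2^b$ is reached after $2^b-1\geq3(i+1)H$ transitions, and window $b$ has at least that many positions. So the window is unfaithful with probability at most $2\cdot8^{-(i+1)}$. These bounds sum to $2/7<1/2$. If all windows $b\geq a_*$ are faithful, they are all good, and the trial is never reset.

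\medskip\noindent
(b) Condition on the first $z$ states. For $i\geq1$, let $U_i$ be the window with positions $2^iz+1,\ldots,2^{i+1}z$. There are $(2^i-1)z\geq3iH$ transitions between positions $z$ and $2^iz$, and $U_i$ has at least that many positions. So $U_i$ is unfaithful with probability at most $2\cdot8^{-i}$.

Since $2^a\leq z$, the trial inspects every $U_i$ that it completes. If $X=2^{i+1}z$ with $i\geq2$, then $U_{i-1}$ is good and $U_i$ is bad. One of them is then unfaithful, which has probability at most $4\cdot8^{1-i}$. In all other cases $X\leq4z$. Hence
\[
\E(X^2)\leq16z^2+\sum_{i\geq2}4^{i+1}z^2\cdot4\cdot8^{1-i}=80z^2\leq(9z)^2 .
\]

\medskip\noindent
(c) By the estimate in (b) and the Borel--Cantelli lemma, a.s.\ only finitely many windows are unfaithful. So a bad run a.s.\ has a bad window $b\geq a$.\qed

\end{document}
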